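# Two-sided error estimates for Tikhonov regularization with randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine, up to absolute constants, the error made when the Tikhonov solution of a discrete inverse problem is computed from a Gaussian randomized singular value decomposition (SVD). For any matrix, any fixed data and regularization parameter, and any number of samples below the rank, we give an explicit quantity $\mathcal E$ such that the error lies between $\mathcal E/t$ and $t\mathcal E$ with probability at least $1-Ct^{-1/11}$. No spectral gap, decay rate or oversampling is assumed. The upper bound alone fails with probability at most $Ct^{-1/2}$, and this exponent is optimal. It extends to all parameters in an interval, at the cost of a logarithmic factor in the failure probability. These results replace the one-sided perturbation bound of Xiang and Zou by the exact order of the error on each problem.

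## 1. Introduction

Discretizing an inverse problem usually leads to an ill-conditioned system $Ax=b$, with $A\in\mathbb R^{m\times n}$ and noisy data $b$. Tikhonov regularization with parameter $\mu>0$ takes as its solution the minimizer $x_\mu$ of

$$\|Ax-b\|^2+\mu^2\|x\|^2. \tag{1}$$

Let $A=U\Sigma V^T=\sum_{i=1}^r\sigma_iu_iv_i^T$ be the compact SVD, with $\sigma_1\ge\dots\ge\sigma_r>0$. Then

$$x_\mu=\sum_{i=1}^r\xi_iv_i,\qquad \xi_i=f_i\frac{u_i^Tb}{\sigma_i},\qquad f_i=\frac{\sigma_i^2}{\sigma_i^2+\mu^2}.$$

For large problems, Xiang and Zou [17] proposed replacing $A$ in (1) by its randomized SVD $\tilde A$ [8], built from $l$ Gaussian samples. Let $\hat x_\mu$ be the resulting minimizer. Their main theorem states that, for $l=k+p$ with $p\ge4$, and with probability at least $1-3p^{-p}$,

$$\frac{\|\hat x_\mu-x_\mu\|}{\|x_\mu\|}\le\frac{c_0}{\sigma_1}\,(2\kappa\sec\theta+\kappa^2\tan\theta)\,\sigma_{k+1}+O(\sigma_{k+1}^2). \tag{2}$$

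Here $c_0=1+6\sqrt{lp\log p}+3\sqrt{l(n-k)}$, the number $\kappa$ bounds the condition number of the least-squares problem (1), and $\theta$ is its residual angle.

Several later papers treat related methods. Wei, Xie and Zhang [16] considered general-form regularization, and Ito and Jin [10] analyzed a modified solution under a source condition, with an interpretation through duality. Lacotte and Pilanci [11] studied optimization in adaptive random subspaces, and Frangella, Tropp and Udell [7] studied Nyström sketch-and-solve. Like (2), the upper bounds in these works are expressed through the error of the low-rank approximation. For that matrix error, sharp worst-case bounds are now available [5]. But the matrix error does not tell us how far $\hat x_\mu$ is from $x_\mu$ for the data at hand.

In this work, we shall find the order of that distance. Let $1\le l<r$ and put

$$d_i=\sigma_i^2(\sigma_i^2+\mu^2),\qquad N(\lambda)=\sum_{i=1}^r\frac{d_i}{d_i+\lambda}.$$

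Define $\tau>0$ by

$$N(\tau)=l+\tfrac12, \tag{3}$$

and set $p_i=d_i/(d_i+\tau)$, $q_i=1-p_i$ and $\nu=\sum_ip_iq_i$. The quantity that governs the error is $\mathcal E=\mathcal E_\mu$, where

$$\mathcal E^2=\sum_iq_i^2\xi_i^2+\frac1\nu\Big(\sum_jf_jp_jq_j\Big)\Big(\sum_i\frac{p_iq_i\xi_i^2}{f_i}\Big). \tag{4}$$

Theorem 1 shows that, for fixed $b$ and $\mu$ with $A^Tb\ne0$, the ratio $\|\hat x_\mu-x_\mu\|/\mathcal E$ is bounded above and below in probability, with absolute constants. In particular, any deterministic bound on the error that holds with probability $1/2$ is at least an absolute constant times $\mathcal E$.

Our starting point is that the error equals a weighted norm of the bias of a minimum norm interpolant with Gaussian design. The form of (4), with $l$ in place of $l+\frac12$ in (3), is familiar from the deterministic equivalents for that problem [3, 9] and for random projections [4, 13]. Those results hold asymptotically or under conditions on the spectrum. The closest two-sided estimates are due to Tsigler and Bartlett [15]; see also [1, 14]. They require the Gram matrix of the trailing coordinates to be well conditioned, which excludes the rapid decay typical of inverse problems. The new point here is a two-sided estimate for every spectrum. The shift by one half is needed for this, and the mean square error can be of a different order (example 3).

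Section 2 describes the algorithm and represents its error. Section 3 contains the estimates, and section 4 evaluates them on model problems.

## 2. Algorithm and error representation

### 2.1. Randomized SVD

We study the following method, which combines algorithms 2 and 4 of [17] for a given $\mu$.

**Algorithm 1.** Given $A$, $b$, $\mu>0$ and $1\le l<r$, compute $\hat x_\mu$.

1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times l}$.
2. Find an orthonormal basis $Q$ of the range of $A\Omega$.
3. Obtain the SVD of $\tilde A=QQ^TA$ from that of $Q^TA$.
4. Return $\hat x_\mu=(\tilde A^T\tilde A+\mu^2I)^{-1}\tilde A^Tb$.

For $l\ge r$ one would have $\tilde A=A$ almost surely, so no case of interest is lost.

### 2.2. Error of the approximate regularized solution

The matrix $G=V^T\Omega\in\mathbb R^{r\times l}$ is standard Gaussian, and we denote its rows by $g_i^T$. Put $w_i=(\sigma_i^2+\mu^2)^{-1}$, $W=\mathrm{diag}(w_i)$, $D=\mathrm{diag}(d_i)$, $h=\Sigma U^Tb$ and

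$$S=G^TDG,\qquad Z=GS^{-1}G^T,\qquad T=I-DZ.$$

**Lemma 1.** *Almost surely,*

$$x_\mu-\hat x_\mu=VWTh, \tag{5}$$

$$x_\mu-\hat x_\mu=(\tilde A^T\tilde A+\mu^2I)^{-1}(A-\tilde A)^T(b-Ax_\mu)=R_\mu x_\mu, \tag{6}$$

*where $R_\mu=\mu^2(\tilde A^T\tilde A+\mu^2I)^{-1}(A-\tilde A)^T(A^T)^\dagger$.*

**Proof.** We have

$$\hat x_\mu=\tilde A^T(\tilde A\tilde A^T+\mu^2I)^{-1}b=A^TQ\,[Q^T(AA^T+\mu^2I)Q]^{-1}Q^Tb.$$

The last expression depends only on the range of $Q$, so we may replace $Q$ by $A\Omega=U\Sigma G$. This gives $\hat x_\mu=V\Sigma^2Zh$. Since $\Sigma^2=WD$ and $x_\mu=VWh$, we obtain (5).

The first equality in (6) follows from $\tilde A^T\tilde A=\tilde A^TA$ and $A^T(b-Ax_\mu)=\mu^2x_\mu$. For the second, note that $(A-\tilde A)^T=(A-\tilde A)^TUU^T$ and $UU^T(b-Ax_\mu)=\mu^2(A^T)^\dagger x_\mu$. □

Using $\xi_i=w_ih_i$, $f_i=w_i^2d_i$ and $\tau p_i=d_iq_i$, we can rewrite (4) as

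$$\mathcal E^2=\sum_iE_i^2,\qquad E_i^2=h_i^2q_i^2\Big(w_i^2+\frac1\nu\sum_jw_j^2p_j^2\Big). \tag{7}$$

A sum of independent Bernoulli variables with means $p_i$ is integer valued, with mean $l+\frac12$ and variance $\nu$. Hence $\nu\ge1/4$.

Let $a_i$ be $h_i$ times the $i$th column of $WT$. Changing the signs of rows of $G$ preserves its law and conjugates $T$ by a diagonal sign matrix. Thus, for independent random signs $\varepsilon_i$ that are independent of $G$,

$$\|x_\mu-\hat x_\mu\|\ \text{ has the same law as }\ \Big\|\sum_i\varepsilon_ia_i\Big\|. \tag{8}$$

Finally, let $F$ have full column rank and let its range be the orthogonal complement of the range of $G$. Then

$$D^{1/2}G(G^TDG)^{-1}G^TD^{1/2}+D^{-1/2}F(F^TD^{-1}F)^{-1}F^TD^{-1/2}=I, \tag{9}$$

because the two terms are complementary orthogonal projectors. This holds for any positive definite $D$ and any $G$ of full column rank. If $G$ is standard Gaussian, the range of $F$ is uniformly distributed, so $F$ may be taken standard Gaussian too.

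### 2.3. Probabilistic tools

Throughout sections 2 and 3, $c$ and $C$ denote positive absolute constants. We write $[Y]_s=(\mathbb E|Y|^s)^{1/s}$. We call $Y$ *tame* if $\mathbb P(|Y|>t)\le Ct^{-1/2}$ for all $t>0$.

A sum of a bounded number of tame variables is tame. So is $\sum_{k\ge0}2^{-k}Y_k$ when the $Y_k$ are tame with a common constant, by a union bound over the events $|Y_k|>2^{k/2}t/4$. We also need the following known facts.

**(P1)** Let $M\succeq0$ be nonzero, let $g$ be standard Gaussian, and put $Y=g^TMg$. Then $\mathbb P(Y\le\delta\operatorname{tr}M)\le\sqrt{e\delta}$. For $s\ge1$ we have $[Y]_s\le C(\operatorname{tr}M+s\|M\|)$, and $[1/Y]_s\le2/\operatorname{tr}M$ if $4s\le\operatorname{tr}M/\|M\|$. The second estimate is Bernstein's inequality. The other two follow from $\mathbb Ee^{-tY}\le(1+2t\lambda)^{-\operatorname{tr}M/(2\lambda)}$, valid for $t\ge0$ and $\lambda\ge\|M\|$.

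**(P2)** If $Y_j\ge0$, $y_j\ge0$ and $\mathbb P(Y_j<y_j)\le\delta$ for each $j$, then $\mathbb P(\sum Y_j<\frac12\sum y_j)\le2\delta$. This is Markov's inequality for $\sum y_j\mathbf 1\{Y_j<y_j\}$, a device used in [1].

**(P3)** (Carbery–Wright [2].) A nonnegative polynomial $Y$ of degree at most four in a standard Gaussian vector satisfies $\mathbb P(Y<\delta\,\mathbb EY)\le C\delta^{1/4}$.

**(P4)** (Khintchine–Kahane [12]; Kolmogorov–Rogozin [6].) For fixed Euclidean vectors $a_i$, reals $\beta_i$, $s\ge2$ and $\lambda>0$,

$$\Big[\big\|\textstyle\sum\varepsilon_ia_i\big\|\Big]_s\le C\sqrt s\,\big(\sum\|a_i\|^2\big)^{1/2},\qquad \mathbb P\big(|\sum\varepsilon_i\beta_i|\le\lambda\big)\le C\lambda\big(\sum\min\{\beta_i^2,\lambda^2\}\big)^{-1/2}.$$

**(P5)** Let $j\ge4$, let $B$ be a square matrix of order at least $2j$, and let $\Gamma$ be standard Gaussian with $2j$ columns. Let $\Pi$ be the orthogonal projector onto the range of $B\Gamma$. For $t\ge1$, we have $\|(I-\Pi)B\|^2\le Ct^4\|B\|_F^2/j$ with probability at least $1-6t^{-j}$. This follows from [8, theorem 10.8] with $k=p=j$ and $u=t\sqrt j$.

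## 3. Error estimates

In lemmata 2 and 3, $D$ is any positive definite matrix with eigenvalues $d_1\ge\dots\ge d_r$. We allow any $1\le l\le r$ and any $\tau>0$, and define $N$, $p_i$, $q_i$, $\nu$ and $S$ as before. Let $g\in\mathbb R^l$ be a standard Gaussian vector independent of $G$, and put

$$X=g^TS^{-1}g.$$

By rotational invariance we may take $D$ diagonal. The identity $N(\tau)-N(t\tau)=(t-1)\sum p_iq_i/(p_i+tq_i)$ gives

$$N(\tau/2)\ge N(\tau)+\frac\nu2,\qquad N(2\tau)\le N(\tau)-\frac\nu2,\qquad N(t\tau)\ge N(\tau)-t\nu\quad(t\ge1). \tag{10}$$

We first locate $X$, under hypotheses that leave a margin of less than one sample.

**Lemma 2.** *Let $s\ge1$.*

*(a) If $N(\tau)\ge l-\frac34$, then $\tau X$ and $\tau\operatorname{tr}S^{-1}$ are tame. If $N(\tau)\ge l-1+4s$, then $[\tau X]_s\le C$ and $[\tau\operatorname{tr}S^{-1}]_s\le C$.*

*(b) If $N(\tau)\le l-\frac14$, then $(\tau X)^{-1}$ and $(\tau\operatorname{tr}S^{-1})^{-1}$ are tame. If $N(\tau)\le l-4s$, then $[(\tau X)^{-1}]_s\le C$.*

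**Proof.** Given $S$, the mean of $X$ is $\operatorname{tr}S^{-1}$. Each of the events $X\ge\operatorname{tr}S^{-1}/12$ and $X\le2\operatorname{tr}S^{-1}$ has conditional probability at least $1/2$, by (P1) and Markov's inequality. Together with Jensen's inequality, this reduces all the claims to those on $X$.

(a) Put $\eta=\sum_{i<l}q_i$ and

$$\Delta=\sum_{i\ge l}p_i=N(\tau)-l+1+\eta\ge\eta+\tfrac14.$$

Let $\rho=\min\{l,\lceil2\Delta\rceil\}$ and $k=l-\rho$, so that $1\le\rho\le6\Delta$. If $k\ge1$, then $\rho\ge2\Delta>2\eta$ and $\rho q_k\le\sum_{i=k}^{l-1}q_i\le\eta$. Hence $q_k<1/2$, and

$$\tau/d_i\le1\quad(i\le k),\qquad\sum_{i\le k}\tau/d_i\le2\eta\le\rho. \tag{11}$$

We use $X=\min\{z^TD^{-1}z:G^Tz=g\}$ and construct a feasible $z=(z_1,z_2)$. Let $G_1$ consist of the first $k$ rows of $G$, and $G_2$ of the others. Choose an orthogonal matrix $[O_1,O_2]$, depending only on $G_1$, such that the $\rho$ columns of $O_2$ span the kernel of $G_1$. Put $\Gamma=G_2O_2$, $\gamma=O_2^Tg$, $P_2=\mathrm{diag}(p_i)_{i>k}$ and

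$$z_2=P_2\Gamma(\Gamma^TP_2\Gamma)^{-1}\gamma,\qquad z_1=(G_1O_1)^{-T}O_1^T(g-G_2^Tz_2).$$

Then $G^Tz=g$. If $k=0$, the terms involving $z_1$ are absent.

Let $Y=z_2^TP_2^{-1}z_2=\gamma^T(\Gamma^TP_2\Gamma)^{-1}\gamma$. Since $p_i\le1$ and $\tau/d_i\le1/p_i$, both $\|z_2\|^2$ and the contribution of $z_2$ to $\tau z^TD^{-1}z$ are at most $Y$.

Given $(G_1,\Gamma,\gamma)$, the vector $z_1$ is centered Gaussian with covariance $(1+\|z_2\|^2)(G_1G_1^T)^{-1}$. Thus $z_1/(1+\|z_2\|^2)^{1/2}$ is independent of $Y$. It is rotationally invariant and its squared norm has the law of $\chi^2_k/\chi^2_{\rho+1}$. It is therefore distributed as $\zeta/\chi_{\rho+1}$, with $\zeta$ an independent standard Gaussian vector. It follows that

$$\tau X\le Y+(1+Y)Y'\le(1+Y)(1+Y'),$$

where $Y'$ is independent of $Y$ and distributed as $\sum_{i\le k}(\tau/d_i)\zeta_i^2/\chi^2_{\rho+1}$.

Rotating $\gamma$ to the last coordinate shows that $Y$ has the law of $\chi^2_\rho/(\omega^TM\omega)$. Here $M=P_2^{1/2}(I-\Pi)P_2^{1/2}$ for a random orthogonal projector $\Pi$ of rank $\rho-1$, the vector $\omega$ is standard Gaussian, and $\chi^2_\rho$, $\omega$, $\Pi$ are independent. We always have

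$$\|M\|\le1,\qquad\operatorname{tr}M\ge\sum_{i\ge k+\rho}p_i=\Delta.$$

By (P1), $\mathbb P(Y>t)\le\sqrt{e\rho/(t\Delta)}$, so $Y$ is tame. By (11), $\mathbb E\sqrt{Y'}\le\sqrt\rho\,\mathbb E\chi_{\rho+1}^{-1}\le C$. Conditioning on $Y'$ shows that $\tau X$ is tame.

If $N(\tau)\ge l-1+4s$, then $\Delta\ge4s$, and (P1) gives $[Y]_s\le C(\rho+s)/\Delta\le C$. For $k\ge1$ we have $\rho\ge8s$, so (P1) and (11) also give $[Y']_s\le C$. This proves (a).

(b) Apply (9) to $\mathrm{diag}(D,1)$ and to $G$ with the row $g^T$ appended. The last diagonal entry reads $X/(1+X)+X'/(1+X')=1$, that is, $X'=1/X$. Here $X'$ is the analogue of $X$ for $D^{-1}$ with $r+1-l$ columns. The counting function $N$ of $D^{-1}$ takes the value $r-N(\tau)$ at $1/\tau$. So (b) follows from (a). □

Next, we show that roughly $\nu$ eigenvalues contribute to $\operatorname{tr}S^{-1}$.

**Lemma 3.** *(a) If $s\ge1$ and $K:=N(\tau)-l\ge40s$, then $[\,\|S^{-1}\|\,]_s\le C/(K\tau)$.*

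*(b) If $l-2\le N(\tau)\le l-\frac14$ and $\bar\nu\ge\max\{\nu,\frac14\}$, then for $t\ge1$,*

$$\mathbb P\left(\frac{\|S^{-1}g\|}{\tau^{-1}+X}<\frac{c}{t^{5/2}\sqrt{\bar\nu}}\right)\le Ct^{-1/2}.$$

**Proof.** (a) Let $j=\lfloor K/4\rfloor\ge9s$. Append $2j$ independent Gaussian columns to $G$, and let $S_+$ be the corresponding matrix of order $l+2j<r$. Lemma 2(a) gives $[\operatorname{tr}S_+^{-1}]_s\le C/\tau$.

Put $B=S_+^{-1/2}$. Applying (9) to $S_+$ and the two coordinate subspaces gives $\|S^{-1}\|=\|(I-\Pi)B\|^2$, where $\Pi$ projects onto the span of the last $2j$ columns of $B$. The law of $S_+$ is orthogonally invariant. Hence we may instead take $\Pi$ as in (P5) without changing the law of this norm. Integrating the tail in (P5), with $j\ge9s$, gives

$$[\,\|S^{-1}\|\,]_s\le C[\operatorname{tr}S_+^{-1}]_s/j\le C/(K\tau).$$

(b) Each inequality below fails with probability at most $Ct^{-1/2}$. Put $\psi=\operatorname{tr}S^{-1}$. By lemma 2(b), $\psi\ge1/(t\tau)$.

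Let $j=\lceil2t^2\bar\nu\rceil+2\le14t^2\bar\nu$. If $j<l$, let $S_-$ be the leading block of $S$ of order $l-j$. By (10), $N(2t^2\tau)\ge l-j$, so lemma 2(a) gives $\operatorname{tr}S_-^{-1}\le1/(2t\tau)\le\psi/2$. By interlacing, the $j$ largest eigenvalues of $S^{-1}$ sum to at least $\psi/2$. Hence $\operatorname{tr}S^{-2}\ge\psi^2/(4j)$, which is also true if $j\ge l$.

Finally, $\|S^{-1}g\|^2\ge\operatorname{tr}S^{-2}/t$ by (P1), and $X\le t\psi$ by Markov's inequality. The ratio in question is then at least $1/(4t^{3/2}\sqrt j)$. □

We now return to the setting of section 2, with $\tau$ given by (3). Put $P=\mathrm{diag}(p_i)$, $M=D-DZD$ and

$$\Xi=\tau^{-1}(D+\tau I)Z(D+\tau I)-\tau^{-1}(D+\tau I)=\tau Z-\tau^{-1}M+DZ+ZD-I.$$

A direct computation gives

$$T=(I-P)-P\,\Xi\,(I-P). \tag{12}$$

The next lemma handles small $\nu$, where moment bounds are not available.

**Lemma 4.** *For any fixed nonzero matrix $B$ and vector $z$, the variable $\|B\Xi z\|/(\|B\|_F\|z\|)$ is tame.*

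**Proof.** We first show, in three steps, that $y^T\Xi z$ is tame for fixed $y,z$ of norm at most one.

*Step 1: $\tau y^TZz$ and $\tau^{-1}y^TMz$ are tame.* In this step we use only $N(\tau)\ge l-\frac12$. Since $Z\succeq0$, it suffices to treat $\tau z^TZz$ for a unit vector $z$ supported either on $\{i:p_i>1/4\}$ or on $\{i:p_i\le1/4\}$.

In the first case, $Z\preceq D^{-1}$ gives $\tau z^TZz\le3$. In the second, put $D'=D-Dzz^TD/(z^TDz)$. Then $0\preceq D'\preceq D$, and the kernel of $D'$ is spanned by $z$. The vector $g=G^Tz$ is independent of $G^TD'G$, and

$$z^TZz\le g^T(G^TD'G)^{-1}g.$$

By the Sherman–Morrison formula, the counting function of $D'$ at $\tau$ equals

$$N(\tau)-\frac{z^TP^2z}{z^TPz}\ge l-\frac34.$$

Lemma 2(a), applied to $D'$ on $z^\perp$, proves the claim for $Z$.

By (9), $M=F(F^TD^{-1}F)^{-1}F^T$, where $F$ is Gaussian with $r-l$ columns. The counting function of $D^{-1}$ at $1/\tau$ equals $(r-l)-\frac12$. The same argument therefore applies to $M$.

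*Step 2: $y^T(DZ-ZD)z$ is tame for orthonormal $y,z$.* Let $O_\vartheta=\exp(\vartheta(yz^T-zy^T))$ and

$$\phi(\vartheta)=\det(G^TO_\vartheta^TDO_\vartheta G)>0.$$

Then $\phi'(0)/\phi(0)=2y^T(DZ-ZD)z$. By rotational invariance, $\phi'(\vartheta)/\phi(\vartheta)$ has this law for every $\vartheta$.

In an orthonormal basis beginning with $y,z$, each maximal minor of $O_\vartheta G$ is constant or linear in $(\cos\vartheta,\sin\vartheta)$. By the Cauchy–Binet formula, $\phi$ is a trigonometric polynomial of degree at most two. Thus $e^{2\mathrm i\vartheta}\phi(\vartheta)$ is a polynomial in $e^{\mathrm i\vartheta}$ with at most four roots $\lambda_k$, and

$$|\phi'(\vartheta)/\phi(\vartheta)|\le2+\sum_k|e^{\mathrm i\vartheta}-\lambda_k|^{-1}.$$

As in the classical estimate for logarithmic derivatives, the right side exceeds $t$ on a set of $\vartheta\in[0,2\pi]$ of measure at most $C/t$. Fubini's theorem proves the claim.

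*Step 3: $y^TDZz$ is tame.* By splitting the supports, it suffices to consider three cases.

If $y$ is supported on $\{d_i\le2\tau\}$, then $\|Dy\|\le2\tau$ and step 1 applies. If $z$ is supported on $\{d_i>\tau\}$, then $DZz=z-MD^{-1}z$ with $\|D^{-1}z\|\le1/\tau$, and step 1 applies again.

In the remaining case, $y$ is supported on $\{d_i>2\tau\}$ and $z$ on $\{d_i\le\tau\}$. Telescoping gives

$$y^TDZz=\sum_{k\ge0}(D^{-k}y)^T(DZ-ZD)(D^kz).$$

The vectors $D^{-k}y$ and $D^kz$ are orthogonal, and the product of their norms is at most $2^{-k}$. By step 2 the sum is tame.

Thus $y^T\Xi z$ is tame. Now let $\zeta$ be an independent standard Gaussian vector. Given $G$, we have $|\zeta^TB\Xi z|\ge\|B\Xi z\|/2$ with probability at least $1/2$. Conditioning instead on $\zeta$, we obtain

$$\mathbb P(\|B\Xi z\|>t)\le2\,\mathbb P(|\zeta^TB\Xi z|>t/2)\le C\,\mathbb E\big(\|B^T\zeta\|\|z\|/t\big)^{1/2}\le C\big(\|B\|_F\|z\|/t\big)^{1/2}.\qquad\square$$

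We can now prove the main result.

**Theorem 1.** *Let $A$ have rank $r$, let $1\le l<r$, and fix $\mu>0$ and $b$ with $A^Tb\ne0$. Let $\hat x_\mu$ be computed by algorithm 1, and let $\mathcal E$ be given by (3) and (4). There is an absolute constant $C$ with the following properties.*

*(i) For every $t\ge1$,*

$$\mathbb P\big(\|\hat x_\mu-x_\mu\|>t\,\mathcal E\big)\le Ct^{-1/2}, \tag{13}$$

$$\mathbb P\big(\|\hat x_\mu-x_\mu\|<\mathcal E/t\big)\le Ct^{-1/11}. \tag{14}$$

*(ii) If $s\ge2$ and $\Lambda\ge2$ satisfy*

$$N(\tau/\Lambda)\ge l+200s,\qquad N(\Lambda\tau)\le l-200s, \tag{15}$$

*then $[\,\|\hat x_\mu-x_\mu\|\,]_s\le Cs\Lambda^3\mathcal E$. Condition (15) holds with $\Lambda=2$ whenever $2\le s\le\nu/500$.*

**Proof.** Write $S=\sum_id_ig_ig_i^T$. Let $S_i$ and $S_{ij}$ be this sum with the indicated terms removed, and put $X_i=g_i^TS_i^{-1}g_i$ and $X_{ij}=g_j^TS_{ij}^{-1}g_j$. These are defined almost surely when $r\ge l+2$. The Sherman–Morrison formula gives

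$$S^{-1}g_i=\frac{S_i^{-1}g_i}{1+d_iX_i},\qquad S_i^{-1}g_j=\frac{S_{ij}^{-1}g_j}{1+d_jX_{ij}}\quad(j\ne i). \tag{16}$$

We also use, for any $Y>0$,

$$\min\{1,\tau Y\}\le q_i(1+d_iY)\le\max\{1,\tau Y\}. \tag{17}$$

*Proof of (ii).* The last assertion follows from (10). Assume (15), which forces $r\ge l+2$. Deleting one or two indices lowers $N$ by at most two, and $N(\tau/\Lambda)-l\ge\nu/2$ by (10). Apply lemmata 2 and 3(a) to the reduced matrices, at $\tau/\Lambda$ and $\Lambda\tau$, with exponent $4s$. For $Y=X_i$ and $Y=X_{ij}$ they give

$$[\tau Y]_{4s}+[(\tau Y)^{-1}]_{4s}\le C\Lambda,\qquad[\,\|S_{ij}^{-1}\|\,]_{4s}\le\frac{C\Lambda}{\nu\tau}.$$

By (16), $T_{ii}=(1+d_iX_i)^{-1}$, and for $j\ne i$,

$$|T_{ji}|=\frac{d_j\,|g_i^TS_{ij}^{-1}g_j|}{(1+d_iX_i)(1+d_jX_{ij})}\le\frac{d_j\,|\zeta|\,\big(\|S_{ij}^{-1}\|X_{ij}\big)^{1/2}}{(1+d_iX_i)(1+d_jX_{ij})},$$

where $\zeta=g_i^TS_{ij}^{-1}g_j/\|S_{ij}^{-1}g_j\|$ is standard normal. Hölder's inequality, (17) and $d_jq_j=\tau p_j$ yield

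$$[T_{ii}]_s\le C\Lambda q_i,\qquad[T_{ji}]_s\le C\sqrt s\,\Lambda^3p_jq_i/\sqrt\nu.$$

Now (8), (P4), the triangle inequality in $L^{s/2}$ and (7) give

$$[\,\|\hat x_\mu-x_\mu\|\,]_s^2\le Cs\sum_{i,j}h_i^2w_j^2[T_{ji}]_s^2\le Cs^2\Lambda^6\mathcal E^2.$$

*Proof of (13).* If $\nu\ge1000$, use (ii) with $s=\Lambda=2$ and Chebyshev's inequality. Otherwise, (5) and (12) give

$$\|\hat x_\mu-x_\mu\|\le\|W(I-P)h\|+\|WP\,\Xi\,(I-P)h\|.$$

By (7), the first term is at most $\mathcal E$, and $\|WP\|_F\|(I-P)h\|\le\sqrt\nu\,\mathcal E$. Since $\nu<1000$, lemma 4 completes the proof.

*Proof of (14).* We may assume $r\ge l+2$. Indeed, append a singular value $\sigma_{r+1}$ with $h_{r+1}=0$ and let it tend to zero. Then $\|WTh\|$ converges almost surely, and $\mathcal E$ converges, to the original values.

We first prove that, for every $i$ and $0<\delta<1$,

$$\mathbb P\big(\|WTh\|<\delta^9E_i\big)\le C\delta. \tag{18}$$

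Fix $i$ with $h_i\ne0$. Put $y_0=S_i^{-1}\sum_{j\ne i}h_jg_j$ and $\Phi=(1+d_iX_i)Th$. From $S^{-1}G^Th=y_0+(Th)_iS_i^{-1}g_i$ we find

$$\Phi_i=h_i-d_ig_i^Ty_0,\qquad\Phi_j=(1+d_iX_i)(h_j-d_jg_j^Ty_0)-\Phi_i\,d_jg_j^TS_i^{-1}g_i\quad(j\ne i).$$

Thus $\|W\Phi\|^2$ is a polynomial of degree at most four in $g_i$. As functions of $g_i$, the even part of $\Phi_i$ is $h_i$ and the odd part of $\Phi_j$ is $-h_id_jg_j^TS_i^{-1}g_i$. Writing $\mathbb E_i$ for expectation over $g_i$, we obtain

$$\mathbb E_i\|W\Phi\|^2\ge h_i^2\Big(w_i^2+\sum_{j\ne i}w_j^2\|d_jS_i^{-1}g_j\|^2\Big). \tag{19}$$

Let $I_i=\{j\ne i:\max\{p_i,p_j\}\ge3/4\}$. For $j\in I_i$, deleting $i$ and $j$ leaves a counting function whose value at $\tau$ lies in $[l-\frac32,l-\frac14]$. Use (16), the inequality $d_j/(1+d_jX_{ij})\ge p_j/(\tau^{-1}+X_{ij})$, and lemma 3(b) with $\bar\nu=\nu$. For $t\ge1$, they give

$$\|d_jS_i^{-1}g_j\|\ge c\,t^{-5/2}p_j/\sqrt\nu \tag{20}$$

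except with probability $Ct^{-1/2}$.

The indices outside $I_i$ contribute little to (7). The term $j=i$ gives at most $4w_i^2$, since $\nu\ge1/4$. For any other $j\notin I_i$ we have $d_i,d_j<3\tau$. If $\sigma_j\ge\sigma_i$, then $w_j\le w_i$. If $\sigma_j<\sigma_i$, then $w_j^2d_j=f_j\le f_i=w_i^2d_i$. In both cases $w_j^2d_j\le3\tau w_i^2$, that is, $w_j^2p_j^2\le3w_i^2p_jq_j$. Summing over $j$ gives

$$E_i^2\le8h_i^2q_i^2\Big(w_i^2+\frac1\nu\sum_{j\in I_i}w_j^2p_j^2\Big). \tag{21}$$

Each of the following inequalities now fails with probability at most $Ct^{-1/2}$:

$$\mathbb E_i\|W\Phi\|^2\ge c\,t^{-5}E_i^2/q_i^2,\qquad\|W\Phi\|^2\ge t^{-2}\,\mathbb E_i\|W\Phi\|^2,\qquad1+d_iX_i\le t/q_i.$$

The first follows from (19)–(21) and (P2), and the second from (P3). The third follows from (17) and lemma 2(a), since deleting $i$ leaves a counting function of at least $l-\frac12$ at $\tau$. Together they give $\|WTh\|\ge ct^{-9/2}E_i$, which proves (18).

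If some $E_i\ge\delta\mathcal E$, then (18) gives $\mathbb P(\|WTh\|<\delta^{11}\mathcal E)\le C\delta$. Suppose instead that $E_i<\delta\mathcal E$ for all $i$. Applying (18) with all entries of $h$ except $h_i$ set to zero gives $\mathbb P(\|a_i\|<\delta^9E_i)\le C\delta$.

Let $\zeta$ be an independent standard Gaussian vector, and put $\beta_i=\zeta^Ta_i$ and $\lambda=\delta^{11}\mathcal E$. Then $\mathbb P(|\beta_i|<\delta^{10}E_i)\le C\delta$ and $\delta^{10}E_i\le\lambda$. By (P2),

$$\sum_i\min\{\beta_i^2,\lambda^2\}\ge\tfrac12\delta^{20}\mathcal E^2$$

except with probability $C\delta$. Hence (P4) gives $\mathbb P(|\sum\varepsilon_i\beta_i|\le\lambda)\le C\delta$. Since $\mathbb P(|\zeta^Tz|\le\|z\|)\ge1/2$ for every fixed $z$, we conclude that $\mathbb P(\|\sum\varepsilon_ia_i\|\le\lambda)\le C\delta$. In view of (8), taking $\delta=t^{-1/11}$ proves (14). □

In practice $\mu$ is selected after $\Omega$ has been drawn, for example by the L-curve. The upper bounds cover any such rule that takes its values in a prescribed interval.

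**Corollary 1.** *Let $A$, $b$ and $l$ be as in theorem 1. Fix $0<\mu_-<\mu_+$ and put $J=\lceil2\log_2(\mu_+/\mu_-)\rceil$. For $t\ge1$,*

$$\mathbb P\big(\|\hat x_\mu-x_\mu\|>t\,\mathcal E_\mu\ \text{ for some }\mu\in[\mu_-,\mu_+]\big)\le CJt^{-1/2}.$$

*If (15) holds with the same $s,\Lambda\ge2$ throughout the interval, this probability is also at most $J(Cs\Lambda^3/t)^s$.*

**Proof.** The interval is covered by $J$ windows $\mu_0^2/2\le\mu^2\le\mu_0^2$ with $\mu_0\in[\mu_-,\mu_+]$. Within a window, each of $d_i$, $\tau$, $p_i$, $q_i$, $f_i$ and $\xi_i$ varies by a factor of at most two. Thus $\mathcal E_{\mu_0}\le C\mathcal E_\mu$.

The formula for $R_\mu$ shows that $\|R_\mu z\|\le\|R_{\mu_0}z\|$ for all $z$. Moreover,

$$x_\mu=\sum_{k\ge0}(1-\mu^2/\mu_0^2)^kz_k,\qquad z_k=\mu_0^{2k}(A^TA+\mu_0^2I)^{-k}x_{\mu_0}.$$

By (6), the error is at most $\sum_k2^{-k}\|R_{\mu_0}z_k\|$ throughout the window.

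Each $z_k$ is the Tikhonov solution at $\mu_0$ for some fixed data, and its coefficients are no larger in modulus than those of $x_{\mu_0}$. So the upper bounds of theorem 1 apply to $\|R_{\mu_0}z_k\|$ with $\mathcal E_{\mu_0}$. Sum over $k$ and take a union bound over the windows. □

**Remark 3.1.** One can also keep the event, and hence the probability, of (2). Identity (6) gives, for all $b$ and $\mu$ at once,

$$\|\hat x_\mu-x_\mu\|\le\mu^{-2}\|A-\tilde A\|\,\|b-Ax_\mu\|. \tag{22}$$

The event behind (2) is $\|A-\tilde A\|\le c_0\sigma_{k+1}$. If $m\ge n$ and $\mu\ge\sigma_n$, the quantities defined in [17] satisfy

$$\kappa\ge\frac{\sqrt{\sigma_1^2+\mu^2}}{\mu},\qquad\tan\theta\ge\frac{\|b-Ax_\mu\|}{\sqrt{\sigma_1^2+\mu^2}\,\|x_\mu\|}.$$

In this case (22) shows that both the term $2\kappa\sec\theta$ and the remainder can be deleted from (2).

**Remark 3.2.** Theorem 1 also holds with $\pi\ge1$ power iterations, that is, with $(AA^T)^\pi A\Omega$ in step 2, provided that we set $d_i=\sigma_i^{4\pi+2}(\sigma_i^2+\mu^2)$. Indeed, (5) and (7) then hold with $h=\Sigma^{2\pi+1}U^Tb$ and $w_i=\sigma_i^{-2\pi}(\sigma_i^2+\mu^2)^{-1}$. The proof uses only that $w_i$ is nondecreasing in $i$, that $w_i^2d_i=f_i$, and that $w_id_i\to0$ as $\sigma_i\to0$.

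## 4. Examples

We first evaluate $\mathcal E$ for two standard decay laws. In examples 1 and 2 we assume $r\ge2l$ and $\mu\ge\sigma_l$. Constants, including those implied by $\asymp$, may depend on $\alpha$ and on nothing else.

**Example 1** (Polynomial decay). Let $\sigma_i=i^{-\alpha}$ with $\alpha>1/2$. Put $l_*=l$ and $L=1$.

**Example 2** (Exponential decay). Let $\sigma_i=e^{-\alpha i}$ with $\alpha>0$. Put $l_*=1$ and $L=\#\{i\le l:\sigma_i\le\mu\}$.

**Corollary 2.** *In both examples,*

$$\mathcal E^2\asymp L\sum_{i=1}^r\min\Big\{1,\frac{\sigma_l^4}{\sigma_i^4}\Big\}\,\xi_i^2. \tag{23}$$

*Let $2\le s\le cl$. In example 1, the error exceeds $Cs\,\mathcal E$ with probability at most $e^{-s}$. In example 2, it exceeds $e^{Cs}\mathcal E$ with probability at most $e^{-s^2}$.*

**Proof.** We have $d_i/d_l\asymp\sigma_i^2/\sigma_l^2$ for $i\ge l$, and $\sigma_i^2/\sigma_l^2\le d_i/d_l\le\sigma_i^4/\sigma_l^4$ for $i\le l$. Write $\tau=td_l$. Equation (3) reads

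$$\sum_{i>l}p_i-\sum_{i\le l}q_i=\tfrac12.$$

For $t\ge1$, the first sum is at most $Cl_*/t$ and the second is at least $cl_*$. For $t\le1$, the first is at least $(1-Ct)l_*$ and the second is at most $Ctl_*$. Hence $\tau\asymp d_l\asymp\sigma_l^2\mu^2$, and $\nu\asymp l_*$.

Next, $\mu^4\sum_jw_j^2p_j^2\asymp Ll_*$. In example 1, the indices $l<j\le2l$ give the lower bound and (3) gives the upper bound. In example 2, each of the $L$ indices $j\le l$ with $\sigma_j\le\mu$ contributes $\asymp1$, and the other terms are dominated by two geometric series.

By (7), $E_i^2\asymp Lh_i^2q_i^2/\mu^4$. Since $h_i=(\sigma_i^2+\mu^2)\xi_i$, this gives (23).

For the tail bounds we use theorem 1(ii) and Markov's inequality. In example 1, $\nu\asymp l$, so $\Lambda=2$ is admissible. In example 2, $e^{-4\alpha}\le d_{i+1}/d_i\le e^{-2\alpha}$, which implies $|N(d_i)-i|\le C$ for all $i$. So (15) holds with $\Lambda=e^{Cs}$. □

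Thus the components of $x_\mu$ beyond index $l$ enter the error in full, and each leading component enters with the factor $\sigma_l^2/\sigma_i^2$. Exponential decay adds the factor $\sqrt L$, which is of order $(1+\log(\mu/\sigma_l))^{1/2}$ when $\mu\le\sigma_1$.

To compare with (2), suppose $b=Ax^\dagger+\eta$ with $|u_i^T\eta|\le\delta$ for all $i$. Then $|\xi_i|\le\mu^{-2}(\sigma_i^2|v_i^Tx^\dagger|+\sigma_i\delta)$, and (23) yields

$$\mathcal E\le\frac{C\sqrt L}{\mu^2}\Big(\sigma_l^2\,\|x^\dagger\|+\sqrt{l_*}\,\sigma_l\,\delta\Big). \tag{24}$$

The signal term is of second order in $\sigma_l$, and the matrix size does not appear.

Now let $m=n=r$, and let noise dominate the trailing coefficients, so that $|u_i^Tb|\ge\delta/2$ for $i>l$. Then $\|b-Ax_\mu\|\ge c\delta\sqrt n$. The bound on the absolute error given by (2) is at least $c\,n\sqrt l\,\sigma_l\delta/\mu^2$. Even (22), with the exact value of $\|A-\tilde A\|$, is at least $c\sqrt n\,\sigma_l\delta/\mu^2$. Both grow without bound as $n$ increases, whereas (24) does not.

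**Example 3** (Sharpness). Take $A=\mathrm{diag}(1,\epsilon)$, $b=(1,0)^T$ and $\mu=l=1$, and let $\epsilon\to0$. Then $\tau/d_2\to1$, $\nu\to1/4$ and $\mathcal E\asymp\epsilon^2$. By (5),

$$\|\hat x_\mu-x_\mu\|\ge\frac12\,\frac{d_2g_2^2}{2g_1^2+d_2g_2^2}.$$

For each $t\ge1$ and all sufficiently small $\epsilon$, the error therefore exceeds $t\mathcal E$ with probability at least $ct^{-1/2}$. So the exponent in (13) cannot be increased.

The error is also at least $1/4$ with probability at least $c\epsilon$. Its root mean square is thus at least $c\epsilon^{1/2}$, although its median is of order $\epsilon^2$. Replacing $l+\frac12$ by $l$ in (3) would give $\tau=\sqrt{d_1d_2}$ and $\mathcal E\asymp\epsilon^{1/2}$, and (14) would be false.

## 5. Concluding remarks

We have shown that, for fixed data and regularization parameter, the error of Tikhonov regularization with a Gaussian randomized SVD has the order (4) in probability. This holds for every matrix and every number of samples below its rank, and the upper bound extends to parameters chosen adaptively from a prescribed interval.

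We have not evaluated the absolute constants, and we do not claim that the exponent $1/11$ in (14) or the factor $J$ in corollary 1 is optimal. The proofs rely on the rotational invariance of $\Omega$, so sparse and structured test matrices would require other arguments.
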